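# Optimal alignment testing from blockwise summaries in integrative multi-source factor models

Claude

*Autonomous unpublished manuscript*

## Abstract

Angle-based methods for multi-source data reduce each block separately and then compare the reductions. Kim and Jung (2026) showed that one such method, MSSAT, detects misaligned singular vectors at angles much larger than $n^{-1/4}$. We determine how far any method of this form can improve on their result, assuming Gaussian noise, proportional dimensions, fixed ranks and simple tested singular values. Each block may be replaced by an arbitrary $B$-bit summary, computed without seeing the other blocks. When the tested components are supercritical, we find the exact local minimax power for $n\log n\ll B\ll n^2$. It does not depend on $B$, and for two blocks it is attained by the MSSAT statistic with a new standard error. When one of two components is supercritical and the other is strictly subcritical, the minimax detectable angle is of order $(n/B)^{1/4}$ for $n\ll B\le n^2$.

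## 1. Introduction

In a multi-source study, several groups of variables are recorded on the same $n$ subjects. A basic question is whether a pattern of variation found in one group also appears in the others. In the joint and individual model of Lock et al. (2013), this is a question about the alignment of score vectors in $\mathbb R^n$.

A popular approach computes a truncated singular value decomposition of every block and compares the resulting angles (Feng et al., 2018). Building on Bao, Ding and Wang (2021), Kim and Jung (2026) turned this comparison into a formal test, MSSAT. They proved that its power tends to one when $\sqrt n(1-\cos\phi)\to\infty$, where $\phi$ is the angle between the tested singular vectors. Their theorem requires all spikes to exceed the Baik–Ben Arous–Péché (BBP) threshold.

Reducing the blocks separately is known to have a cost. For estimating a fully shared direction, optimally weighted stacking of the data dominates stacking of the singular vectors (Baharav et al., 2025). Two raw blocks can also reveal correlated spikes that are individually subcritical (Du, Hu and Lepsveridze, 2026). These results leave open whether a better reduction would avoid the loss. One could keep bulk singular vectors, random projections, or any nonlinear sketch.

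We answer this question for alignment testing by optimizing over all blockwise summaries of $B$ bits. In the Gaussian model of Section 2, we prove three results.

1. For supercritical components, we obtain the exact local power envelope of all summaries with $B=o(n^2)$. One singular vector and one singular value per block attain it.
2. For one supercritical and one strictly subcritical component, the optimal angular resolution is $(n/B)^{1/4}$ when $n\ll B\le n^2$. The rate $n^{-1/4}$ then requires a constant number of bits per data entry.
3. The envelope in the first result can fail by an almost maximal margin when $B=\varepsilon n^2$, however small $\varepsilon>0$ is.

The closest lower bounds concern data split by variables. Hadar et al. (2019) treat a scalar correlation, Sahasranand and Tyagi (2020) correlation testing, and Rahmani, Yassaee and Aref (2025) covariance estimation. The trade-off behind our second result matches the worst-case cost of sketching a positive semidefinite quadratic form (Andoni et al., 2016), but that bound does not apply to a given random matrix model. Without communication constraints, Brahma, Agterberg and Chen (2026) obtain separation rates for subspace equality in networks. To our knowledge, neither our envelope nor the change in the value of a summary at the BBP threshold was known. Our use of a maximal inequality to control the information in a message follows the idea of Barnes, Han and Özgür (2020).

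Section 2 describes the model and the class of tests. Section 3 treats supercritical components, Section 4 treats a subcritical component, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2. Integrative multi-source factor model and blockwise summaries

For $k\in[K]$, we observe
$$
X_k=A_k+E_k\in\mathbb R^{p_k\times n},\qquad A_k=\sqrt{ns_k}\,u_kv_k^\top+A_k'.
$$
The matrices $E_k$ are independent with i.i.d. $N(0,1)$ entries. The unit vectors $u_k,v_k$ satisfy $u_k^\top A_k'=0$ and $A_k'v_k=0$. Thus $v_k$ is the singular vector under test, and its *strength* $s_k$ is the square of Kim and Jung's signal-to-noise ratio. Put $\cos\phi_{kl}=|v_k^\top v_l|$. The null hypothesis is that all $\phi_{kl}$ vanish.

**Assumption 1.** The number $K\ge2$ is fixed, and $p_k=y_kn+O(1)$ with $y_k>0$. The nonzero eigenvalues of $A_k'^\top A_k'/n$ form a fixed finite list, possibly empty. The reference strength $s_k^\circ>0$ is not in this list.

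Component $k$ is *supercritical* if $s_k^\circ>\sqrt{y_k}$ and *subcritical* if $s_k^\circ<\sqrt{y_k}$. For $h=(h_{kl})_{k<l}$, let $\Theta_n(h)$ be the set of signals with
$$
|s_k-s_k^\circ|\le n^{-1/3},\qquad |\sqrt n(1-\cos\phi_{kl})-h_{kl}|\le n^{-1/3}h_{kl}.
$$
Then $\Theta_n(0)$ is the null hypothesis, with the strengths as local nuisance parameters. We call $h$ *feasible* if $h_{kl}=\|x_k-x_l\|^2/2$ for some points $x_k$ in a Euclidean space. Every finite limit of $\sqrt n(1-\cos\phi_{kl})$ has this form.

A *$B$-bit test* consists of summaries $M_k=M_k(X_k,\omega)\in[2^B]$ and a rejection probability $\psi(M_1,\dots,M_K,\omega)$. Here $\omega$ is a shared random seed independent of the data. There is no restriction on computation. For example, all singular values and $o(n/\log n)$ singular vectors, stored to polynomial precision, occupy $o(n^2)$ bits.

A sequence of tests has *level $\alpha$* if $\limsup_n\sup_{\Theta_n(0)}\mathbb E\psi\le\alpha$. Its *power at $h$* is $\limsup_n\inf_{\Theta_n(h)}\mathbb E\psi$. We fix $\alpha\in(0,1)$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$.

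## 3. Theoretical limits of alignment testing

In this section all tested components are supercritical. Define
$$
\theta_y(s)=\frac{(1+s)(y+s)}{s},\qquad m_y(s)^2=\frac{s^2-y}{s(1+s)}.
$$
Let $(\hat\theta_k,\hat v_k)$ be the eigenpair of $X_k^\top X_k/n$ with the same index as the tested component. Solve $\theta_{y_k}(\hat s_k)=\hat\theta_k$ for $\hat s_k>\sqrt{y_k}$, which is possible with probability tending to one. Set $\hat m_k=m_{y_k}(\hat s_k)$ and
$$
D_{kl}=\sqrt n\left(1-\frac{|\hat v_k^\top\hat v_l|}{\hat m_k\hat m_l}\right).
$$
The limits below involve two constants for each block, evaluated at $(s,y)=(s_k^\circ,y_k)$:
$$
b_k=\frac{s+y}{s^2-y},\qquad a_k^2=\frac{(s+y)^2(s^2+y)}{2(s^2-y)^3}.
$$
A hat on a function of these constants means that $\hat s_k$ replaces $s_k^\circ$.

### 3.1 The power envelope in the two-block case

**Theorem 1 (Optimality of the empirical angle).** *Let $K=2$, let Assumption 1 hold, and let both components be supercritical. Put $\Gamma=a_1^2+a_2^2+b_1b_2$.*

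*(a) The test that rejects when $D_{12}>z_\alpha\hat\Gamma^{1/2}$ can be implemented with $O(n\log n)$ bits. It has level $\alpha$ and power $\Phi(h/\sqrt\Gamma-z_\alpha)$ at every $h>0$.*

*(b) No level-$\alpha$ sequence of $o(n^2)$-bit tests has larger power at any $h>0$.*

Up to the factor $-\hat m_1\hat m_2$, the statistic $D_{12}$ is the numerator of the MSSAT statistic. Kim and Jung derive a limit law centered at the true strengths, whereas $\Gamma$ accounts for estimating them. With this standard error, their test is locally optimal among all tests based on subquadratic summaries.

### 3.2 Extensions to multi-block cases

For general $K$, let $\Gamma$ be the covariance matrix of
$$
\big(a_k\xi_k+a_l\xi_l+\sqrt{b_kb_l}\,\xi_{kl}\big)_{k<l},
$$
where all $\xi$'s are independent standard normal variables. This matrix is positive definite.

**Theorem 2 (Power envelope for several blocks).** *Let Assumption 1 hold, and let all tested components be supercritical.*

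*(a) If $s_k\to s_k^\circ$ and $\sqrt n(1-\cos\phi_{kl})\to h_{kl}$, then $D\xrightarrow{d}N(h,\Gamma)$. The limit is unchanged when $D$ is computed from suitably rounded summaries of $O(n\log n)$ bits.*

*(b) For every feasible $h\ne0$, the power at $h$ of any level-$\alpha$ sequence of $o(n^2)$-bit tests is at most*
$$
\Phi\big(\sqrt{h^\top\Gamma^{-1}h}-z_\alpha\big).
$$
*The bound is attained by rejecting when $h^\top\hat\Gamma^{-1}D>z_\alpha(h^\top\hat\Gamma^{-1}h)^{1/2}$.*

For $K\ge3$, the optimal weights depend on the alternative. If all blocks have the same $(s_k^\circ,y_k)$ and all $h_{kl}$ are equal, the optimal statistic is $\sum_{k<l}D_{kl}$. This is asymptotically proportional to the centered multi-block statistic of MSSAT.

## 4. Method and optimal rate for a subcritical block

Now let $K=2$, and require only component 1 to be supercritical. Block 2 may have no informative singular vector, so it needs a different summary.

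### 4.1 A test based on random probes

Let $S=X_2^\top X_2/n$ and $L=\min(B/n,n)$, and suppose $L\to\infty$. The procedure has three steps.

1. Block 1 reports $\hat v_1$ and $\hat m_1$ to accuracy $L^{-1/2}$.
2. The seed supplies $J=\lfloor c_0L\rfloor$ independent random sign vectors $g_j$, for a small constant $c_0$. Block 2 rounds the coordinates of $Sg_j$ and $S^2g_j$ to adjacent integers, independently and without bias. It reports the results $w_{1j}$ and $w_{2j}$.
3. With $Q_a=J^{-1}\sum_j(\hat v_1^\top g_j)(\hat v_1^\top w_{aj})$, reject for large values of
$$
\hat V=\frac{Q_2-(1+2y_2)Q_1+y_2^2}{\hat m_1^2}-\left(\frac{Q_1-y_2}{\hat m_1^2}\right)^2 .
$$

The statistic estimates the variance of the spectral measure of $A_2^\top A_2/n$ in the direction $v_1$. This variance is zero under the null hypothesis. Probing a weak block with a strong one also appears in Baharav et al. (2025), and random probes are a standard sketch for quadratic forms.

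### 4.2 The optimal angular resolution

Let $R_n(B,\phi)$ be the infimum, over $B$-bit tests, of the sum of the worst-case type I and type II errors. The null is $\Theta_n(0)$. The alternative consists of the signals with $|s_k-s_k^\circ|\le n^{-1/3}$ and $\phi\le\phi_{12}\le\pi/4$.

**Theorem 3 (Resolution as a function of summary size).** *Let $K=2$, let Assumption 1 hold, and let component 1 be supercritical.*

*(a) If component 2 is subcritical, $B\ge n$ and $0<\phi_n\le\pi/10$, then*
$$
R_n(B,\phi_n)\ge1-C\phi_n^2\sqrt L-o(1),
$$
*where $C$ depends only on the fixed model parameters. This holds even if the test sees all of $X_1$.*

*(b) If $B/n\to\infty$, then*
$$
\lim_{t\to\infty}\limsup_n R_n(B,tL^{-1/4})=0.
$$
*The limit is uniform over $s_2^\circ$ in any compact subset of $(0,\infty)$ that avoids the other strengths of block 2.*

The cost in part (a) comes from summarizing the blocks separately. If block 2 could first read the summary of block 1, it could return the two numbers $\hat v_1^\top S\hat v_1$ and $\hat v_1^\top S^2\hat v_1$. The proof of (b) would then give resolution $n^{-1/4}$ with $O(n\log n)$ bits.

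Part (b) also shows that the condition $B=o(n^2)$ in Section 3 is sharp.

**Corollary 4.** *Let $K=2$, let both signals have rank one, and let component 1 be supercritical. For every $\varepsilon\in(0,1)$, there are $s_2^\circ>\sqrt{y_2}$ and $h>0$ with the following property. Some level-$\alpha$ test with $\varepsilon n^2$ bits has power at least $1-\varepsilon$ at $h$, while every level-$\alpha$ test with $o(n^2)$ bits has power at most $\alpha+\varepsilon$.*

## 5. Conclusions

The value of a larger summary changes at the BBP threshold. For supercritical components, increasing its size from order $n\log n$ to $o(n^2)$ bits gives no gain in local minimax power. When one of two components is subcritical, the detectable angle decreases as $(n/B)^{1/4}$ throughout this range.

Our results concern equality of singular vectors, the hypothesis in Theorems 1–3 of Kim and Jung. We do not determine the envelope for a general intersection of score subspaces, nor the lower bound exactly at the threshold. The proofs also rely on Gaussian noise.

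---

# Supplementary Material: technical details and proofs

## S1. Preliminaries

Let $W=G^\top G/n$, where $G$ is a standard Gaussian $p\times n$ matrix and $p=yn+O(1)$. We use two standard facts.

**(F1)** In probability, $\|W\|\to(1+\sqrt y)^2$. After a signal of bounded rank is added to $G$, each strength $s>\sqrt y$ produces an eigenvalue tending to $\theta_y(s)$, and there are no other upper outliers (Benaych-Georges and Nadakuditi, 2012).

**(F2)** Uniformly in a complex neighborhood of any $x>(1+\sqrt y)^2$, we have $n^{-1}\operatorname{tr}(x-W)^{-1}=g(x)+O_p(n^{-1})$ (Bai and Silverstein, 2004). The Marchenko–Pastur transform $g$ satisfies $g(\theta_y(s))=1/(1+s)$ for $s>\sqrt y$.

The size of the summaries enters the lower bounds only through the next lemma.

**Lemma S1.** *Let $\mathcal F$ be a $\sigma$-field and $\mathcal V\subset\mathbb R^n$ an $\mathcal F$-measurable subspace of dimension at most two. Let $H$ be a random symmetric matrix with $\|H\|\le1$. Suppose its law given $\mathcal F$ is invariant under conjugation by rotations fixing $\mathcal V$ pointwise. If $J_1,\dots,J_{2^B}$ are $\mathcal F$-measurable matrices with $\|J_i\|_F\le1$, and $\bar H=\operatorname{tr}H/n$, then*
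$$
\mathbb E\max_i|\operatorname{tr}\{J_i(H-\bar HI)\}|\le C\{1+\sqrt{\min(B/n,n)}\}.
$$

*Proof.* The bound $\sqrt n$ follows from Cauchy–Schwarz. For the other bound, let $P$ project onto $\mathcal V^\perp$. Since $\|H-PHP\|_F\le C$, we may replace $H$ by $OPHPO^\top$, with $O$ an independent Haar rotation of $\mathcal V^\perp$. Its mean over $O$ is within $C$ of $\bar HI$ in Frobenius norm.

Each map $O\mapsto\operatorname{tr}(J_iOPHPO^\top)$ is 2-Lipschitz. By concentration on the special orthogonal group (Meckes, 2019, Chapter 5), it is sub-Gaussian about its mean with variance proxy $C/n$. The expected maximum of the $2^B$ absolute deviations is at most $C\sqrt{(B+1)/n}$. ∎

**Gaussian smoothing.** For $N\sim N(0,I_n)$, write $\tilde\psi(z)=\mathbb E\psi(z+\tau N)$. For scalar $|\psi|\le1$,
$$
\nabla\tilde\psi=\tau^{-1}\mathbb E[\psi N],\qquad \nabla^2\tilde\psi=\tau^{-2}\mathbb E[\psi(NN^\top-I)].\tag{S1}
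$$
Bessel's inequality gives $\|\nabla\tilde\psi\|\le1/\tau$ and $\|\nabla^2\tilde\psi\|_F\le\sqrt2/\tau^2$. If $\psi$ takes values in the unit ball of $\mathbb R^n$, the Jacobian of $\tilde\psi$ is $\tau^{-1}\mathbb E[\psi N^\top]$, which has Frobenius norm at most $1/\tau$.

**Reduction of the lower bounds to rank one.** Place each $A_k'$ in a fixed corner of bounded size, and place the tested component in the complementary rows and columns. All entries outside the complementary submatrix have a known law and are independent of it. They can therefore be included in the seed. Renaming the dimensions changes strengths and local parameters by a relative $O(1/n)$. We may thus take $A_k'=0$ in both lower bounds.

## S2. Proof of Theorems 1(a) and 2(a)

Theorem 1 is the case $K=2$ of Theorem 2. We first study one block and omit its index. The conditioning argument follows Paul (2007).

Suppose $A'=0$. Put $z=X^\top u$ and $e=z/\|z\|$. Then $X^\top X/n=zz^\top/n+W$, where $W$ is a Wishart matrix as in Section S1, independent of $z$. Orient $\hat v$ so that $\varrho=e^\top\hat v>0$, and write
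$$
\hat v=\varrho e+\sqrt{1-\varrho^2}\,\zeta.
$$

**Lemma S2.** *There is a pair $(Y,Y')$, independent of $z$, such that, up to $o_p(n^{-1/2})$,*
$$
1+\hat s=\frac{\|z\|^2}{n}\Big(1+\frac{Y}{\sqrt n}\Big),\qquad
\varrho^2=\theta_y'(\hat s)\Big(1+\frac{Y+(1+s)Y'}{\sqrt n}\Big).
$$
*The pair is asymptotically centered normal with the nonsingular covariance*
$$
2y\begin{pmatrix}1/d&-s/d^2\\-s/d^2&(s^2+y)/d^3\end{pmatrix},\qquad d=s^2-y.
$$
*Given $(z,Y,Y',\hat s,\varrho)$, the vector $\zeta$ is uniform on the unit sphere of $e^\perp$.*

*Proof.* Let $R(x)=(x-W)^{-1}$ and $G(x)=e^\top R(x)e$. The eigenvector equation gives
$$
\|z\|^2G(\hat\theta)=n,\qquad \hat v\propto R(\hat\theta)e,\qquad \varrho^{-2}=(1/G)'(\hat\theta).\tag{S2}
$$
In the eigenbasis of $W$, the vector $e$ is a normalized Gaussian vector. By (F2) and the central limit theorem for weighted chi-squared sums, $\sqrt n(G-g)$ converges to a Gaussian process with covariance
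$$
2\left\{\frac{g(x')-g(x)}{x-x'}-g(x)g(x')\right\}.
$$
Cauchy's formula gives convergence of the derivatives as well. Hence
$$
Y_n(\sigma)=\sqrt n\{(1+\sigma)G(\theta_y(\sigma))-1\}
$$
has limiting covariance $2y/(\sigma\sigma'-y)$. Take $Y=Y_n(s)$ and $Y'=Y_n'(s)$, and substitute in (S2). The last assertion follows from invariance of $W$ under rotations fixing $e$. ∎

Let $\mu=v^\top\hat v$. Since $\|(I-vv^\top)z\|^2\sim\chi^2_{n-1}$, Lemma S2 gives
$$
(e^\top v)^2=\frac{\hat s}{1+\hat s}\Big(1-\frac{\sqrt2\,\xi+Y}{s\sqrt n}\Big)+o_p(n^{-1/2}),\qquad
\zeta^\top v=\sqrt{1-(e^\top v)^2}\,\frac{\xi'}{\sqrt n}.
$$
Here $\xi,\xi'$ are asymptotically standard normal and independent of each other and of $(Y,Y')$. Using $\theta_y'(s)=d/s^2$ and $m_y(s)^2=\theta_y'(s)s/(1+s)$, we obtain
$$
\sqrt n\Big(\frac{\mu^2}{\hat m^2}-1\Big)=\Big(1-\frac1s\Big)Y+(1+s)Y'-\frac{\sqrt2}{s}\xi+2\sqrt{\frac{y}{sd}}\,\xi'+o_p(1).
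$$
The limiting variance is
$$
\frac{2(1+y)}{d}-\frac{4y(s^2-1)}{d^2}+\frac{2y(1+s)^2(s^2+y)}{d^3}
=\frac{2(s+y)^2(s^2+y)}{d^3}=4a^2.
$$
Therefore
$$
\sqrt n(\mu/\hat m-1)\xrightarrow{d}N(0,a^2).\tag{S3}
$$

**General rank.** Let $U$ contain the left singular vectors of $A$, with $u$ first, and let $s_{(j)}$ be their strengths. Put $Z=X^\top U$. Then $X^\top X/n=ZZ^\top/n+W$ with $W$ independent of $Z$. Near $\theta_y(s)$,
$$
\mathcal M(x):=Z^\top R(x)Z/n=g(x)\operatorname{diag}(1+s_{(j)})+O_p(n^{-1/2}).
$$
We have $\hat v\propto R(\hat\theta)Zw$, where $\mathcal M(\hat\theta)w=w$. By (F1) and Assumption 1, all diagonal entries of $\mathcal M(\hat\theta)$ except the first stay away from one. With $w_1=1$, it follows that $w_j=O_p(n^{-1/2})$ for $j>1$. The first row then gives $\mathcal M_{11}(\hat\theta)=1+O_p(n^{-1})$.

Also, $v^\top R(\hat\theta)Z_j/\sqrt n=O_p(n^{-1/2})$ for $j>1$. So $\hat\theta$ and $\mu$ differ by $O_p(n^{-1})$ from their counterparts for $zz^\top/n+W$, and (S3) still holds. The same expansions and rotation invariance give
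$$
\hat v_k=\mu_kv_k+\epsilon_k+(1-\mu_k^2-\|\epsilon_k\|^2)^{1/2}\zeta_k'.\tag{S4}
$$
Here $\epsilon_k\in\operatorname{row}(A_k')$ has norm $O_p(n^{-1/2})$. The vector $\zeta_k'$ is uniform on the unit sphere of $\operatorname{row}(A_k)^\perp$, independently of $(\hat s_k,\mu_k,\epsilon_k)$.

**Several blocks.** Choose signs so that $\|v_k-v_l\|\to0$. Independence of the blocks and (S4) give
$$
\hat v_k^\top\hat v_l=\mu_k\mu_l\cos\phi_{kl}+\sqrt{(1-\mu_k^2)(1-\mu_l^2)}\,\zeta_k'^\top\zeta_l'+o_p(n^{-1/2}).
$$
The variables $\sqrt n\,\zeta_k'^\top\zeta_l'$ converge jointly to independent standard normals. Since $b_k=m_{y_k}(s_k^\circ)^{-2}-1$, (S3) yields $D\xrightarrow{d}N(h,\Gamma)$.

Rounding $\hat s_k$ and the entries of $\hat v_k$ to accuracy $n^{-2}$ does not change this limit. The levels and powers of the stated tests follow. ∎

## S3. Proof of Theorems 1(b) and 2(b)

We join the null to the alternative by a path of priors and bound the derivative of the rejection probability along it.

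### S3.1 The path of priors

Fix $\delta\in\mathbb R^K$, to be chosen later, and put $s_k(t)=s_k^\circ+t\delta_k/\sqrt n$. Under $\mathbb Q_t$, let $A_k=u_k\mathbf a_k^\top$, with independent uniform unit vectors $u_k$. The rows of $[\mathbf a_1,\dots,\mathbf a_K]$ are i.i.d. $N(0,G_t)$, where
$$
(G_t)_{kl}=\sqrt{s_k(t)s_l(t)}\exp(-th_{kl}/\sqrt n),\qquad h_{kk}=0.
$$
Feasibility of $h$ makes $G_t$ positive semidefinite for $t\ge0$. The realized strengths and the quantities $1-\cos\phi_{kl}$ have relative fluctuations $O_p(n^{-1/2})$. Hence the priors at $t=0$ and $t=1$ concentrate on $\Theta_n(0)$ and $\Theta_n(h)$.

Put $z_k=X_k^\top u_k$ and $Z=[z_1,\dots,z_K]$. The rows of $Z$ are i.i.d. $N(0,\Sigma_t)$, with $\Sigma_t=I+G_t$. Given $Z$, the blocks are independent, and the law of block $k$ depends only on $z_k$. Thus $\beta_n(t)=\mathbb E_t\psi$ satisfies
$$
\beta_n'(t)=\mathbb E_t[\psi\Lambda],\qquad
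\Lambda=\tfrac12\operatorname{tr}\{\Sigma_t^{-1}\dot\Sigma_t\Sigma_t^{-1}(Z^\top Z-n\Sigma_t)\}.
$$
The score $\Lambda$ is bounded in $L^2$. From now on, $t=t_n\ge0$ is an arbitrary convergent sequence.

Orient each $\hat v_k$ so that $z_k^\top\hat v_k>0$, and consider the statistics
$$
\hat s_k,\qquad z_k^\top z_l/n\ \ (k\le l),\qquad z_k^\top\hat v_l/\sqrt n\ \ (\text{all }k,l),\qquad \hat v_k^\top\hat v_l\ \ (k<l).\tag{S5}
$$
Center each at its deterministic approximation under $\Sigma_t$, and multiply by $\sqrt n$.

The resulting vector has a nonsingular centered normal limit that does not depend on $t$ or $\delta$. Indeed, (S5) is a smooth, locally invertible function of three groups of variables:

- the matrix $Z^\top Z/n$;
- the pairs $(\hat s_k,\varrho_k)$;
- the products $\zeta_k^\top z_l/\sqrt n$ for $l\ne k$, and $\zeta_k^\top\zeta_l$ for $k<l$.

By Lemma S2 and $\Sigma_t\succeq I$, each group has a nonsingular normal limit given the preceding groups.

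Let $\mathcal H$ be the space of linear forms in this vector, with the limiting covariance as inner product. We identify sequences that differ by $o_p(1)$. Let $\mathcal H_k$ be spanned by the coordinates in which $z_k$ does not appear. Then $\mathcal H_0=\bigcap_k\mathcal H_k$ is spanned by the coordinates $\hat s_k$ and $\hat v_k^\top\hat v_l$.

Call a sequence $T$ *unpredictable from $\mathcal G$* if $T=T'+o_p(1)$, where $T'$ is bounded in $L^2$ and $\mathbb E|\mathbb E(T'\mid\mathcal G)|\to0$. This property is linear in $T$ and passes to smaller $\sigma$-fields. If $T,U\in\mathcal H$, with $T$ unpredictable from $\mathcal G$ and $U$ measurable in $\mathcal G$, then $T\perp U$. To see this, take the limit of $\mathbb E[T'\tanh U]$.

### S3.2 What one summary can predict

Let $\mathcal G_k$ be generated by $\omega,M_k,\hat v_k,\hat s_k$ and all $(X_l,u_l)$ with $l\ne k$.

**Lemma S3.** *If $B=o(n^2)$, every element of $\mathcal H$ is the sum of an element of $\mathcal H_k$ and a sequence unpredictable from $\mathcal G_k$.*

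*Proof.* We omit the index $k$.

**Step 1: the other blocks.** Let $F$ be the multiple of $\mathbb E(z\mid z_l,\ l\ne k)$ for which
$$
F=z+\tau N,
$$
with $N$ standard normal and independent of $(X,u)$. The number $\tau$ converges to a limit in $(0,\infty)$. Given $F$, the other blocks are independent of $(X,u)$. For functions of $(X,u,F)$, conditioning on $\mathcal G_k$ is therefore the same as conditioning on
$$
\mathcal G=\sigma(\omega,M,\hat v,\hat s,F).
$$

**Step 2: a Gaussian representation.** This step uses a description familiar from the spherical spin glass (Kosterlitz, Thouless and Jones, 1976). Let $(\theta_j,\hat u_j)$ be the eigenpairs of $XX^\top/n$ in decreasing order. Choose them as functions of $XX^\top$, except that $\hat u_1^\top u>0$. The vectors $\hat v^{(j)}=X^\top\hat u_j/\sqrt{n\theta_j}$ with $\theta_j>0$ form a Haar frame independent of $(XX^\top,u)$, and $\hat v^{(1)}=\hat v$. For $j\ge2$, define
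$$
c_j=\frac{1+s}{s(\theta_1-\theta_j)},\qquad \eta_j=\theta_jc_j,\qquad \langle f\rangle=\frac1n\sum_{j=2}^pf_j,
$$
where $s=s_k(t)$.

By interlacing and (F2), the averages of $c$, $\eta$ and their products are smooth functions of $(\hat s,s)$ up to $O_p(n^{-1})$. In particular,
$$
\langle c\rangle=\frac{y(1+s)}{s(s+y)}+o_p(1),
$$
whose limit is less than one. We work on an event, determined by the eigenvalues and of probability tending to one, on which $\theta_1$ is bounded and both $\theta_1-\theta_2$ and $1-\langle c\rangle$ are bounded below. The statistics in (S7) and (S9) are set to zero outside it.

Given $u$, the columns of $X$ are i.i.d. $N(0,I+suu^\top)$. Given $(XX^\top,\hat u_1)$, the coordinates $\alpha_j=u^\top\hat u_j$, $j\ge2$, therefore have density proportional to
$$
\mathbf 1\{\|\alpha\|<1\}\,(1-\|\alpha\|^2)^{-1/2}\exp\Big(-\frac n2\sum_j\alpha_j^2/c_j\Big).
$$
Under the Gaussian factor, $\|\alpha\|^2$ concentrates exponentially at $\langle c\rangle$ and has density at most $Cn$. The prefactor thus has $3/2$-moment $O(n)$. By Hölder's inequality, it is asymptotically constant in $L^1$.

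We can consequently couple $\alpha_j=\sqrt{c_j/n}\,\gamma_j$ with probability tending to one, where $\gamma$ is standard normal and independent of $(X,\hat v,\omega)$. Define
$$
q_f=\frac1{\sqrt n}\sum_jf_j(\gamma_j^2-1),\qquad x=\sum_j\sqrt{\eta_j}\,\gamma_j\hat v^{(j)},\qquad \kappa=\frac12\sqrt{\frac{\theta_1}{1-\langle c\rangle}}.
$$
Expanding $\hat u_1^\top u=(1-\|\alpha\|^2)^{1/2}$ shows that $\|z-z^*\|=o_p(1)$, where
$$
z^*=\Big\{\sqrt{n\theta_1(1-\langle c\rangle)}-\kappa q_c\Big\}\hat v+x.\tag{S6}
$$
The laws $N(z,\tau^2I)$ and $N(z^*,\tau^2I)$ are then close in total variation. So $F=z^*+\tau N^*$ with probability tending to one, for a standard normal $N^*$ independent of $(X,u,\gamma,\omega)$. These replacements do not affect unpredictability. In Steps 3 and 4 we drop the stars.

**Step 3: integration by parts.** A $\mathcal G$-measurable variable bounded by one has the form $\psi_M(F)$. The functions $\psi_1,\dots,\psi_{2^B}$ may also depend on $(\omega,\hat v,\hat s)$. All errors below are uniform over these functions.

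Write $H_f=\sum_{j\ge2}f_j\hat v^{(j)}\hat v^{(j)\top}$. With $\partial_j=\partial/\partial\gamma_j$,
$$
\partial_jz=\sqrt{\eta_j}\,\hat v^{(j)}-2\kappa n^{-1/2}c_j\gamma_j\hat v,\qquad
\partial_j^2z=-2\kappa n^{-1/2}c_j\hat v.
$$
For $f\in\{c,\eta\}$, the matrix $\sum_jf_j(\partial_jz)(\partial_jz)^\top-H_{f\eta}$ has bounded expected Frobenius norm. The message $M$ is independent of $\gamma$. Integrating by parts twice in $\gamma$ gives
$$
\mathbb E[\psi_M(F)q_f]=\mathbb E\Big[n^{-1/2}\operatorname{tr}\{H_{f\eta}\nabla^2\tilde\psi_M(z)\}-2\kappa\langle fc\rangle\hat v^\top\nabla\tilde\psi_M(z)\Big]+O(n^{-1/2}).
$$

Apply Lemma S1 with $\mathcal F=\sigma(\omega,(\theta_j),\gamma,\hat v,x)$ and $\mathcal V=\operatorname{span}(\hat v,x)$. The required invariance holds because the frame is Haar. The lemma replaces $H_{f\eta}$ by $\langle f\eta\rangle I$ at a cost of $O(n^{-1/2}+\sqrt B/n)=o(1)$.

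Put $\nu=(\|N\|^2-n)/\sqrt n$. By (S1), the two statistics
$$
T_f=q_f-\tau^{-2}\langle f\eta\rangle\nu+2\kappa\tau^{-1}\langle fc\rangle\hat v^\top N,\qquad f\in\{c,\eta\},\tag{S7}
$$
are unpredictable from $\mathcal G$.

Next let $\Xi_1,\dots,\Xi_{2^B}$ be bounded vector fields, depending on $(\omega,\hat v,\hat s)$, whose Jacobians have bounded Frobenius norm. One integration by parts and Lemma S1 give
$$
\mathbb E[x^\top\Xi_M(z)]=\mathbb E\operatorname{tr}\{H_\eta\nabla\Xi_M(z)\}+O(1)
=\mathbb E[\langle\eta\rangle\operatorname{div}\Xi_M(z)]+o(\sqrt n).\tag{S8}
$$
Taking $\Xi_i=\tau\nabla\tilde\psi_i$ gives a third unpredictable statistic,
$$
T_0=n^{-1/2}x^\top N-\tau^{-1}\langle\eta\rangle\nu.\tag{S9}
$$

Taking instead $\Xi_i$ to be the smoothing of an arbitrary field with values in the unit ball gives
$$
\mathbb E\big\|\mathbb E(x-\tau^{-1}\langle\eta\rangle N\mid\mathcal G)\big\|=o(\sqrt n).
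$$
Substitute $x=z-(z^\top\hat v)\hat v$ and $\tau N=F-z$. Both $\langle\eta\rangle$ and $z^\top\hat v/\sqrt n$ converge to constants. Hence there are constants $\rho_1,\rho_2$ such that $w=z-\rho_1\sqrt n\,\hat v-\rho_2F$ satisfies
$$
\mathbb E\|\mathbb E(w\mid\mathcal G)\|^2=o(n).\tag{S10}
$$
Here bounded higher moments of $\|w\|/\sqrt n$ upgrade $L^1$ to $L^2$. They also show that (S10) holds for the original, unstarred variables.

**Step 4: inner products with $z$, $\hat v$ and $F$.** By (S6) and the delta method, the centered and scaled versions of
$$
\hat s,\quad F^\top\hat v,\quad\|F\|^2,\quad z^\top\hat v,\quad\|z\|^2,\quad z^\top F\tag{S11}
$$
are linear combinations of
$$
\sqrt n(\hat s-s),\quad\hat v^\top N,\quad\nu,\quad q_c,\quad q_\eta,\quad n^{-1/2}x^\top N.
$$
The statistics (S11) are linearly independent in $\mathcal H$. Both lists are therefore bases of the same six-dimensional space.

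In the second basis, $T_c,T_\eta,T_0$ are visibly linearly independent. They are orthogonal to the first three statistics in (S11), which are $\mathcal G$-measurable and lie in $\mathcal H_k$. Together these two triples span the space. This proves the lemma for $z^\top\hat v$, $\|z\|^2$ and $z^\top F$.

**Step 5: the remaining inner products.** Let $a$ be $z_l$ or $\sqrt n\,\hat v_l$, with $l\ne k$. Let $a^\perp$ be its component orthogonal to $F$. Then
$$
z^\top a=\frac{(z^\top F)(a^\top F)}{\|F\|^2}+\rho_1\sqrt n\,\hat v^\top a^\perp+w^\top a^\perp.
$$
After centering and scaling, the first two terms have the required form by Step 4 and the delta method.

Given $(X,u,F,\omega)$, the law of $a^\perp$ is invariant under rotations fixing $F$. So $n^{-1/2}w^\top a^\perp$ is centered and bounded in $L^2$. Its conditional mean given $\mathcal G_k$ is $n^{-1/2}\mathbb E(w\mid\mathcal G)^\top a^\perp$. The expected absolute value of this mean is at most
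$$
Cn^{-1}\mathbb E\big[\|\mathbb E(w\mid\mathcal G)\|\,\|a\|\big]=o(1)
$$
by (S10). This covers every coordinate in (S5). ∎

### S3.3 Completion of the proof

Let $T\in\mathcal H_k^\perp$, and decompose it by Lemma S3. The unpredictable part is orthogonal to $\mathcal H_k$, so the other part is zero. Thus $T$ is unpredictable from $\sigma(\omega,M_1,\dots,M_K)\subset\mathcal G_k$. Since
$$
\mathcal H_0^\perp=\mathcal H_1^\perp+\dots+\mathcal H_K^\perp,
$$
every element of $\mathcal H_0^\perp$ is unpredictable from the seed and the summaries.

The variables $D_{kl}-th_{kl}$ and $\sqrt n\{\hat s_k-s_k(t)\}$ form a basis of $\mathcal H_0$. By Theorem 2(a), applied conditionally on the signal, $D$ has limiting covariance $\Gamma$. The Gaussian likelihood of $Z$ satisfies
$$
\log(d\mathbb Q_{t+1}/d\mathbb Q_t)=\Lambda-\tfrac12\operatorname{Var}\Lambda+o_p(1).
$$
Le Cam's third lemma therefore gives the limiting covariances
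$$
\operatorname{Cov}(D,\Lambda)=h,\qquad\operatorname{Cov}(\sqrt n\,\hat s,\Lambda)=\delta.
$$

Put $T^*=h^\top\Gamma^{-1}(D-th)$, and choose $\delta=\operatorname{Cov}(\sqrt n\,\hat s,T^*)$. This is legitimate because the limiting covariance of (S5) does not depend on $\delta$. Now $T^*$ and $\Lambda$ have the same covariances with a basis of $\mathcal H_0$. Hence $\Lambda-T^*$ lies in $\mathcal H_0^\perp$ and is unpredictable.

It follows that $\beta_n'(t)=\mathbb E_t[\psi U]+o(1)$, where $U=T^*+o_p(1)$ is bounded in $L^2$. Its limit law is $N(0,\mathcal I)$, with $\mathcal I=h^\top\Gamma^{-1}h$. For every real $r$,
$$
\mathbb E_t[\psi U]\le r\beta_n(t)+\mathbb E_t(U-r)_+.
$$
Passing to the limit and optimizing over $r$ gives
$$
\beta_n'(t)\le\sqrt{\mathcal I}\,\Phi'\big(\Phi^{-1}(\beta_n(t))\big)+o(1).
$$
Since $t_n$ was arbitrary, the error is uniform on $[0,1]$.

The functions $\beta_n$ are uniformly Lipschitz. Any subsequential limit $\beta$ has $\beta(0)\le\alpha$ and satisfies $(\Phi^{-1}\circ\beta)'\le\sqrt{\mathcal I}$ almost everywhere on $\{0<\beta<1\}$. Thus $\beta(1)\le\Phi(\Phi^{-1}(\alpha)+\sqrt{\mathcal I})$. Finally, $\inf_{\Theta_n(h)}\mathbb E\psi\le\beta_n(1)+o(1)$. ∎

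## S4. Proof of Theorem 3 and Corollary 4

### S4.1 The lower bound

Write $s=s_2^\circ$, $y=y_2$ and $w=s/(s+y)$. Let $x$ be uniform on the sphere of radius $\sqrt n$. With independent standard normal vectors $\mathbf g,\mathbf g'$ and a fixed unit vector $u_1$, take
$$
A_2=\sqrt{\frac{s}{yn}}\;\mathbf g\,x^\top,\qquad
A_1=\sqrt{s_1^\circ}\,u_1\big(\rho x+\sqrt{1-\rho^2}\,\mathbf g'\big)^\top.
$$
The prior concentrates on the null when $\rho=1$, and on the alternative when $\rho=\cos2\phi_n$.

All of $X_1$ can be included in the seed except
$$
X_1^\top u_1/\sqrt{s_1^\circ}=\rho x+\tau N,\qquad \tau^2=1-\rho^2+1/s_1^\circ.
$$
With $M=M_2$, the rejection probability is $\beta(\rho)=\mathbb E\tilde\psi_M(\rho x)$. The heat equation gives
$$
\beta'(\rho)=\mathbb E\big[x^\top\nabla\tilde\psi_M(\rho x)-\rho\operatorname{tr}\nabla^2\tilde\psi_M(\rho x)\big].\tag{S12}
$$
Each term can be of order $\sqrt n$. We show that they nearly cancel.

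Given $X_2$, the density of $x$ on the sphere is proportional to $\exp(wx^\top Sx/2)$. Put
$$
P=I-xx^\top/n,\qquad \kappa=1-1/n+wx^\top Sx/n.
$$
For a smooth vector field $\Xi$, the divergence theorem applied to $P\Xi$ gives
$$
\mathbb E[\operatorname{tr}(P\nabla\Xi)\mid X_2,\omega]=\mathbb E[x^\top(\kappa I-wS)\Xi\mid X_2,\omega].\tag{S13}
$$

Since $x^\top Sx\sim(1+s/y)\chi^2_{p_2}$, we have $\mathbb E(\kappa-1-s)^2=O(1/n)$. Also,
$$
(1+s)/w=\theta_y(y/s)>(1+\sqrt y)^2.
$$
Fix $b$ strictly between these last two numbers. By subcriticality, (F1) and Gaussian concentration, the event $\mathcal E=\{\|S\|\le b\}$ has exponentially small complement. Let $\chi$ be a smooth cutoff equal to one near $1+s$, with support small enough that
$$
H=\chi(\kappa)\mathbf 1_{\mathcal E}(\kappa I-wS)^{-1}
$$
and $\partial_\kappa H$ are uniformly bounded.

Apply (S13) to $\Xi=H\nabla\tilde\psi_M(\rho x)$. On $\mathcal E$ we have $\|\nabla\kappa\|=O(n^{-1/2})$, so differentiating $H$ contributes $O(1)$. Removing $P$ on the left and the cutoffs on the right also costs $O(1)$. Substitution in (S12) yields
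$$
\beta'(\rho)=\rho\,\mathbb E\operatorname{tr}\{(H-I)\nabla^2\tilde\psi_M(\rho x)\}+O(1).
$$
By Lemma S1 with $\mathcal F=\sigma(x,\omega)$ and $\mathcal V=\operatorname{span}(x)$,
$$
|\beta'(\rho)|\le C\big(\sqrt L+\sqrt n\,\mathbb E|\bar H-1|\big).\tag{S14}
$$

Because $y/s>\sqrt y$, fact (F2) gives $g(\theta_y(y/s))=w$. Let $f$ be smooth and compactly supported, with $f(\lambda)=(1+s-w\lambda)^{-1}$ on $[0,b]$. By (F2) and interlacing, $\operatorname{tr}f(S)-n$ is tight. Its variance is bounded by the Gaussian Poincaré inequality, so it is bounded in $L^1$. Moreover,
$$
|\bar H-n^{-1}\operatorname{tr}f(S)|\le C(|\kappa-1-s|+\mathbf 1_{\mathcal E^c}).
$$
Hence $\mathbb E|\bar H-1|=O(n^{-1/2})$. Integrating (S14) gives
$$
|\beta(\cos2\phi_n)-\beta(1)|\le C\phi_n^2\sqrt L,
$$
which proves part (a). ∎

### S4.2 The upper bound

For $r\ge1$, a ball of radius $r\sqrt n$ contains at most $(Cr)^n$ integer points. Block 1 therefore uses $O(n\log L)=o(B)$ bits. Block 2 sends a default message if $\|S\|$ exceeds a large constant, an event of vanishing probability. Otherwise it uses $O(n)$ bits per probe, and at most $B$ in total when $c_0$ is small.

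Given the data, the summands of $Q_a$ are independent and have bounded variance. Including the rounding of $\hat v_1$, we obtain
$$
Q_a=\hat v_1^\top S^a\hat v_1+O_p(L^{-1/2}).
$$

Put $\Omega=A_2^\top A_2/n$, and let $e$ be a unit vector independent of $E_2$. Given $X_2e$, the vector $(I-ee^\top)E_2^\top X_2e/n$ is centered normal with covariance $n^{-1}(e^\top Se)(I-ee^\top)$. Also, $A_2^\top X_2e/n=\Omega e+O_p(n^{-1/2})$. Therefore, up to $O_p(n^{-1/2})$,
$$
e^\top Se=y_2+e^\top\Omega e,\qquad
e^\top S^2e-(e^\top Se)^2=e^\top\Omega^2e-(e^\top\Omega e)^2+e^\top Se.
$$
By (S3) and (S4), $\hat v_1^\top\Omega^a\hat v_1=\hat m_1^2v_1^\top\Omega^av_1+O_p(n^{-1/2})$. Combining these relations gives
$$
\hat V=V+O_p(L^{-1/2}),\qquad V=v_1^\top\Omega^2v_1-(v_1^\top\Omega v_1)^2.
$$
The error is uniform over the signals under consideration and over bounded $s_2$.

Under the null, $V=0$. Let $d_0>0$ bound from below the distance from $s_2$ to the other eigenvalues of $\Omega$, including zero. The spectral measure in direction $v_1$ has mass $\cos^2\phi_{12}$ at $s_2$. So for $\phi_{12}\le\pi/4$,
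$$
V\ge d_0^2\cos^2\phi_{12}\sin^2\phi_{12}\ge d_0^2\phi_{12}^2/3.
$$
Rejecting when $\hat V>d_0^2t^2/(6\sqrt L)$ proves part (b). ∎

### S4.3 Proof of Corollary 4

Take $L=\varepsilon n$. By Theorem 3(b), there is a $t$ for which the limiting risk is below $\min(\alpha,\varepsilon)$ for every $s_2^\circ\in[\sqrt{y_2},\sqrt{y_2}+1]$. With $h=t^2/\sqrt\varepsilon$, all signals in $\Theta_n(h)$ eventually satisfy $tL^{-1/4}\le\phi_{12}\le\pi/4$. This gives the $\varepsilon n^2$-bit test.

As $s_2^\circ\downarrow\sqrt{y_2}$, we have $\Gamma\to\infty$. The envelope of Theorem 1 at this fixed $h$ therefore tends to $\alpha$. ∎

## References

Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D. P. and Zhang, Q. (2016). On sketching quadratic forms. *ITCS*.

Baharav, T. Z., Nicol, P. B., Irizarry, R. A. and Ma, R. (2025). Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.

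Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32.

Bao, Z., Ding, X. and Wang, K. (2021). Singular vector and singular subspace distribution for the matrix denoising model. *Ann. Statist.* 49.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

Brahma, R., Agterberg, J. and Chen, Y. (2026). Two-sample hypothesis testing for subspace equality in network data. arXiv:2606.06482.

Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

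Feng, Q., Jiang, M., Hannig, J. and Marron, J. S. (2018). Angle-based joint and individual variation explained. *J. Multivariate Anal.* 166.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.

Kim, K. and Jung, S. (2026). Testing and segmentation of joint and individual components in integrative multi-source factor models. arXiv:2610.01313.

Kosterlitz, J. M., Thouless, D. J. and Jones, R. C. (1976). Spherical model of a spin-glass. *Phys. Rev. Lett.* 36.

Lock, E. F., Hoadley, K. A., Marron, J. S. and Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Stat.* 7.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

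Rahmani, M. R., Yassaee, M. H. and Aref, M. R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

Sahasranand, K. R. and Tyagi, H. (2020). Communication complexity of distributed high dimensional correlation testing. arXiv:2005.10571.
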